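\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\ha}{\widehat\alpha}

\begin{document}

\title{Coupled Constraint Satisfaction Models\\ and Their Frozen Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey propagation predicts that spatial coupling removes the frozen clusters
of a random constraint satisfaction problem, up to its static threshold. We
test this prediction on the entire solution space of coupled $K$-SAT and
$Q$-coloring, for large $K$ and $Q$, and find opposite answers. For $K$-SAT it
is false. Frozen solutions appear at a clause density of order $2^K/K$,
whatever the width of the uniform coupling window. From a constant times
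$2^K/K$ up to $(\ln 2-\epsilon)2^K$ there are exponentially many frozen
clusters, surrounded by extensive energy barriers. This includes densities at
which we prove that survey propagation has only its trivial solution. For
coloring the prediction holds to leading order, in a strong form. If the
window is wide, all proper colorings are connected by single-vertex
recolorings up to average degree $(2-o(1))Q\ln Q$. This is asymptotically the
colorability threshold of the individual model, and twice the degree at which
its solution space breaks apart.
\end{abstract}

\section{Introduction}

Convolutional LDPC codes \cite{FZ} are chains of ordinary codes, coupled
across a window. Decoding is easy at the ends of the chain and proceeds
inwards, so that the bad fixed points of belief propagation disappear all the
way to the optimal threshold \cite{KRU}. This is called threshold saturation.

Hassani, Macris and Urbanke \cite{HMU} found the same behavior in chains of
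$K$-SAT formulas and of graphs to be colored. For one such system the cavity
method predicts that, between the survey propagation (SP) threshold and the
static threshold, there are exponentially many clusters of solutions with
frozen variables. In the chain, the computed SP threshold moves up to the
static one as the window grows. The resulting picture \cite{HMU,HMU2} is that
the clustered phase is squeezed out. In particular the complexity, which is the
exponential growth rate of the number of frozen clusters, should vanish below
the coupled SP threshold. Coupling does help simple algorithms \cite{AHMU}, but
their success says nothing about the solutions which they do not visit.

In this paper we ask whether coupling melts \emph{every} cluster. For $K$-SAT
with large $K$ it does not: the density at which frozen solutions appear
changes by at most a constant factor, and stays a factor of order $K$ below the
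static threshold (Theorem~\ref{thm:sat}). The SP prediction for the complexity
of the chain is therefore wrong on a wide interval. For coloring with large
$Q$ it does: with a wide window, the colorings form a single cluster up to the
static threshold, to leading order (Theorem~\ref{thm:col}).

The closest earlier results concern the individual systems. Their static
thresholds are $2^K\ln2-O(K)$ \cite{AP} and $2Q\ln Q-O(\ln Q)$ \cite{AN}.
Frozen variables in $K$-SAT were established in \cite{ART}. Typical solutions
shatter and freeze at the scales $2^K\ln K/K$ and $Q\ln Q$ \cite{ACO,Molloy}.
Below these scales, typical pairs of $K$-SAT solutions are connected
\cite{WYYZ}, and so are all colorings \cite{AF}. Atypical frozen solutions of
hypergraph bicoloring were studied by the cavity method in \cite{BDSZ}.

We first define the ensembles and state the results. We then give the proofs
for satisfiability and for coloring, and finally discuss why the two models
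differ.

\section{The Coupled Ensembles and Their Clusters}

Each position of a chain carries $N$ variables. ``With high probability''
(w.h.p.) refers to $N\to\infty$ with all other parameters fixed. In both
ensembles, width $w=1$ gives independent copies of the individual system.

\subsection{$K$-Satisfiability}

Let $L\ge w\ge1$. Variables sit at positions $p=1,\dots,L+w-1$, so there are
$n=N(L+w-1)$ of them. At each $z=1,\dots,L$ there are
$m=\lfloor\alpha N\rfloor$ clauses. A clause at $z$ fills its $K$ slots with
independent uniform variables from the \emph{window} $\{z,\dots,z+w-1\}$, with
independent uniform signs. This is the ensemble of \cite{HMU} with the free
ends of \cite{HMU2}. Set
\[
\ha=\alpha/2^K,\qquad \kappa=K\ha .
\]

Under an assignment $\sigma\in\{\pm1\}^n$, a clause \emph{supports} the
variable $v$ if it has exactly one true literal and this is a literal of $v$.
A \emph{core} of a solution $\sigma$ is a nonempty set $F$ of variables, each
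supported by a clause whose variables all lie in $F$. A solution is
\emph{frozen} if it has a core. Maximal cores, together with their values, are
the objects which SP is meant to count \cite{MMW}. A \emph{$\delta$-cluster}
is a connected component of the set of solutions, when two solutions at Hamming
distance at most $\delta N$ are declared adjacent.

\begin{theorem}\label{thm:sat}
(i) If $K\ge3$ and $\alpha\le 2^K/(6K)$, then w.h.p.\ no solution is frozen.

(ii) For every $\epsilon\in(0,\ln2)$ there are $C_\epsilon$ and $K_\epsilon$,
independent of $w$ and $L$, with the following property. Let $K\ge K_\epsilon$
and
\[
C_\epsilon\,2^K/K\le\alpha\le(\ln2-\epsilon)2^K .
\]
Then for some $\delta=\delta(K,\alpha,w,L)>0$, w.h.p.\ at least
\begin{equation}\label{eq:count}
2^n e^{-\ha NL-\epsilon n/2}\ \ge\ e^{\epsilon n/2}
\end{equation}
distinct $\delta$-clusters contain a solution $\sigma$ with a core $F$ such
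that $|F|\ge(1-3/K)n$ and
\begin{itemize}
\item[(B)] every assignment that differs from $\sigma$ in exactly
$k\le\delta N$ variables of $F$ violates at least $k$ clauses.
\end{itemize}
\end{theorem}

The expected number of solutions is at most $2^ne^{-\ha NL+O(1)}$, so
(\ref{eq:count}) is optimal up to a factor $e^{\epsilon n}$. Compare the
theorem with what SP sees.

\begin{proposition}\label{prop:sp}
If $2\ha(1+K/w)<1-1/K$, the distributional SP equations of the chain have only
the trivial solution.
\end{proposition}

For instance, let $K$ be large, $w\ge K$, and
$C2^K/K\le\alpha\le2^K/5$ with $C$ a large constant. Then SP gives complexity
zero, while the number of frozen clusters is exponential in $n$.

\subsection{$Q$-Coloring}

Vertices sit at positions $1,\dots,L$. Two vertices at positions $p,p'$ are
adjacent with probability $c\,g(p-p')/N$, independently for all pairs. Here $g$
is any symmetric probability vector on $\{k:|k|<w\}$ with $g\le1/w$. The flat
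window $g=1/(2w-1)$ is that of \cite{HMU}. The triangular window
$g(k)=(w-|k|)/w^2$ is the one produced by the construction of \cite{HMU2}. A
\emph{move} changes the color of one vertex and keeps the coloring proper.

\begin{theorem}\label{thm:col}
There is an absolute constant $Q_0$ such that the following holds for all
$Q\ge Q_0$ and all $w,L,g$. If
\begin{equation}\label{eq:col}
c\le\frac{2}{1+g(0)}\,Q\,(\ln Q-10\ln\ln Q),
\end{equation}
then w.h.p.\ the chain is $Q$-colorable, and any two proper $Q$-colorings are
joined by $O(N)$ moves. The implied constant depends on $Q,w,L$.
\end{theorem}

For $w=1$ we recover the leading order $Q\ln Q$ of Anastos and Frieze
\cite{AF}, which is sharp \cite{ACO,Molloy}. As $w$ and $Q$ grow,
(\ref{eq:col}) becomes $(2-o(1))Q\ln Q$.

For the triangular window and $L\gg w$, no colorings exist much beyond this
point. Indeed this $g$ is positive definite. Hence, among all assignments of
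colors, the expected number of monochromatic edges is smallest (up to $O(1)$)
when every color has density $1/Q$ at every position. It is thus at least
$cN(L-w)/(2Q)-O(1)$. A union bound over the $Q^{NL}$ assignments shows that
w.h.p.\ none is proper if $c(1-w/L)>2Q\ln Q$.

\section{Frozen Clusters in Coupled $K$-SAT}

For a profile $(x_p)$ we write $\bar x_z=\frac1w\sum_{k=0}^{w-1}x_{z+k}$.

\subsection{Survey Propagation on the Chain}

We recall the distributional equations \cite{HMU,HMU2}. The unknowns are the
laws of surveys $\eta_z\in[0,1)$, with $\eta_z=0$ for $z\notin[1,L]$. At
position $p$, let $\pi^+,\pi^-$ be independent products of
${\rm Poisson}(\alpha K/2)$ independent factors $1-\eta_{p-k}$. Each factor has
its own uniform $k\in\{0,\dots,w-1\}$. Put
\[
\gamma_p=\frac{\pi^+(1-\pi^-)}{\pi^++\pi^--\pi^+\pi^-}.
\]
Then $\eta_z$ must be distributed as a product of $K-1$ independent factors
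$\gamma_{z+k}$, again with uniform $k$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sp}]
Let $x_p=2\E\gamma_p$, so that $\E\eta_z\le(\bar x_z/2)^{K-1}$. The
denominator of $\gamma_p$ is at most $1$. Exchanging $\pi^+$ and $\pi^-$
therefore gives $x_p\le1-\E[\pi^+\pi^-]$, and hence
\[
x_p\le1-e^{-y_p},\qquad y_p=\frac{2\ha K}{w}\sum_{k=0}^{w-1}\bar x_{p-k}^{K-1}.
\]
We finish with a potential argument in the style of \cite{YJNP}. Iterate
$x_p\leftarrow1-e^{-y_p}$ for all $p\ge1$, starting from $x_p=1$ and keeping
$x_p=0$ for $p\le0$. The iterates decrease to a fixed point that dominates our
profile and is nondecreasing in $p$. Denote it again by $(x_p)$, and let
$x=\lim_p x_p$. Since $y_p=-\ln(1-x_p)$ for $p\ge1$,
\[
\sum_p y_p(x_p-x_{p-1})\ge\sum_{j\ge2}\frac{x^j}{j(j-1)}
\ge\Bigl(1-\frac1K\Bigr)x^K,
\]
where the series equals $-\int_0^x\ln(1-u)\,du$. The left side is also
$2\ha K\sum_z\bar x_z^{K-1}(\bar x_z-\bar x_{z-1})$. This is an upper Riemann
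sum of mesh at most $x/w$, so it is at most $2\ha(1+K/w)x^K$. Thus $x=0$.
\end{IEEEproof}

\subsection{Low Densities}

We prove Theorem~\ref{thm:sat}(i). Fix a set $F$ of $k$ variables, with
$f_pN$ of them at position $p$, and fix their values. The expected number of
clauses inside $F$ that support a given $v\in F$ at position $p$ is at most
$\kappa u_p$. Here $u_p=\frac1w\sum_z\bar f_z^{K-1}$, summed over the windows
containing $p$. Distinct variables need distinct clauses. So the expected
number of cores with values and with profile $f$ is at most
\[
\prod_{p:f_p>0}\Bigl(\frac{2e\kappa u_p}{f_p}\Bigr)^{f_pN}
\le\Bigl(2e\kappa\,\frac{\sum_pu_p}{\sum_pf_p}\Bigr)^k,
\]
by Jensen's inequality. Since $K\ge3$, we have
$\sum_pu_p=\sum_z\bar f_z^{K-1}\le\min(1,k/N)\sum_pf_p$. There are at most
$(k+1)^{L+w}$ profiles of size $k$, and $2e\kappa<1$. The sum over $k\ge1$
tends to zero by dominated convergence.

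\subsection{A Planted Chain}

For part (ii) we generate a formula around a solution $\sigma$, one clause at
a time, and favor clauses that support variables still lacking support. We then
show that for uniform $\sigma$ the result is indistinguishable from the original
ensemble. Balanced clause weights go back to \cite{AP}, quiet planting to
\cite{ACO,KZ}, and plantings with vanishing low-order correlations are studied
in \cite{FPV}. Our planting is adaptive. Four-wise independence of the literals
will make the second moment insensitive to the adaptation.

From now on $K$ is large and $\kappa\ge1$. The letter $C$ denotes absolute
constants which may change from line to line.

\subsubsection{Laws for the literals}
Let $s\in\{\pm1\}^K$ list the truth values of the literals of a clause under
$\sigma$. In the original ensemble $s$ is uniform. Let $e_0$ be the all-false
pattern, and $e_j$ the pattern in which only literal $j$ is true. Call
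$e_0,\dots,e_K$ \emph{special}.

\begin{lemma}\label{lem:h}
There are functions $g_0,\dots,g_K$ on $\{\pm1\}^K$ which vanish on the special
patterns, satisfy $|g_j|\le K^C2^{-K}$, and are such that
$h_j={\bf 1}_{\{e_j\}}-g_j$ is orthogonal to all polynomials of degree at
most $4$.
\end{lemma}

\begin{IEEEproof}
These polynomials form a space of dimension $d\le(K+1)^4$, on which
$\|f\|_\infty^2\le d\,\E f^2$. Let $\chi$ be the indicator of the non-special
patterns and put $\|f\|_*^2=\E[\chi f^2]$. Then
$\|f\|_*^2\ge(1-d(K+1)2^{-K})\E f^2\ge\frac12\E f^2$, so
$\|f\|_\infty\le\sqrt{2d}\,\|f\|_*$. In this inner product the functional
$f\mapsto2^{-K}f(e_j)$ is represented by a polynomial $f_j$ with
$\|f_j\|_*\le\sqrt{2d}\,2^{-K}$. Take $g_j=\chi f_j$.
\end{IEEEproof}

Suppose that every variable $v$ has a weight $\lambda(v)\in[1,K^2]$. To
\emph{plant} a clause, choose its variables $v_1,\dots,v_K$ as usual. Then
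choose its signs so that $s$ has density
\begin{equation}\label{eq:D}
D=1+\sum_{j=0}^Kb_jh_j,\quad b_0=-1,\quad b_j=\lambda(v_j)-1,
\end{equation}
with respect to the uniform law. This is a probability density: its mean is
$1$, it equals $1+O(K^C2^{-K})$ on non-special patterns, and
\begin{equation}\label{eq:special}
D(e_0)=0,\qquad D(e_j)=\lambda(v_j)\quad(j\ge1).
\end{equation}
In particular $\sigma$ satisfies the clause.

\subsubsection{The weights}
Position $p$ lies in $w\omega_p$ windows, where
$\omega_p=\min\{1,p/w,(L+w-p)/w\}$. Call $p$ and its variables \emph{interior}
if $\omega_p\ge1/K$. Fewer than $2w/K$ positions are not interior.

Let $a=9^{-10}/4$, and let $T=O(\ln K)$ be the least integer with
$(1-a)^T\le K^{-9}$. Clauses are planted in a fixed order, in stages
$t=1,\dots,T$. Stage $t$ contains $\lfloor m/(2t^2)\rfloor$ clauses from each
position. The remaining clauses come last, with all weights equal to $1$.

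Initially all interior variables are \emph{waiting}. At the start of stage $t$
we \emph{select}, at each position, the first $\lfloor(1-a)^{t-1}N\rfloor$
waiting variables, or all of them if there are fewer. A selected variable at $p$
has weight
\[
\lambda_{p,t}=\max\Bigl\{1,\frac{40t^2}{\kappa\omega_p}\Bigr\}\le K^2
\]
until ten clauses of this stage have supported it. All other weights are $1$.
The variable \emph{succeeds} if it receives these ten clauses and all their
variables are interior. It then \emph{retains} the ten clauses and stops
waiting.

Let $\PP_\sigma$ be the law of the resulting formula. Its density
$\Lambda_\sigma$ with respect to the original ensemble is the product of the
factors (\ref{eq:D}). The weights in each factor are determined by $\sigma$ and
the earlier clauses.

\subsubsection{The planted solution is frozen}

\begin{lemma}\label{lem:core}
Under $\PP_\sigma$, w.h.p.\ there is a set $F$ of at least $(1-3/K)n$ variables,
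each supported by three clauses whose variables all lie in $F$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:special}), a clause supports a given variable $v$ of its window
with probability $K2^{-K}\lambda(v)/(wN)$. Given this event and the slot of
$v$, its other variables are independent and uniform in the window. They are
all interior with probability at least $(1-2/K)^{K-1}\ge1/9$.

For each of the first ten supports of a selected variable in a stage,
\emph{record} the index of the clause, the variable, its slot, and whether the
other variables are all interior. The weights depend on the past only through
these records. The records of stage $t$ can be generated by independent trials,
one per clause: keep the weights $\lambda_{p,t}$ throughout the stage, and
ignore the supports of a variable after its tenth.

The number of trials supporting a selected variable is asymptotically Poisson,
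with mean $\lambda_{p,t}\kappa\omega_p/(2t^2)\ge20$. So for large $N$ the
variable succeeds with probability at least $2a$. Changing one trial affects at
most two variables. By the bounded differences inequality, the number of
successes at a position is w.h.p.\ within $o(N)$ of its mean. Induction on $t$
now shows that w.h.p.\ at most $(1-a)^tN$ variables per position are waiting
after stage $t$.

Condition on records for which this holds. The other variables of the retained
clauses are then independent, each uniform on the interior part of its window.
Let $B$ be the set of variables still waiting at the end. As long as some
interior variable outside $B$ has eight retained clauses that meet $B$, add it
to $B$.

Cut the chain into blocks of $w$ consecutive positions, the last possibly
shorter. Put $\psi=2K^{-9}$ and $k=\lceil\psi wN\rceil$. Initially $B$ has at
most $k/2$ variables in each block. Suppose that it reaches $k$ in some block,
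and stop at the first such time. Let $B'$ be the part of $B$ in this block and
its two neighbors, so $|B'|\le3k$. At least $k/2$ variables of the block have
eight retained clauses whose other slots meet $B'$.

There are at most $(e/\psi)^{3k}$ choices of $B'$. For a fixed choice, a slot
falls in $B'$ with probability at most $4\psi$. So the variables have the
stated property independently, each with probability at most $45(4K\psi)^8$.
For a given block the total probability is at most
\[
(e/\psi)^{3k}\,(CK^8\psi^7)^{k/2}\le(CK^8\psi)^{k/2}\longrightarrow0 .
\]
Thus w.h.p.\ $|B|\le2\psi n$ at the end. Let $F$ consist of the interior
variables outside $B$. Each has at least three retained clauses inside $F$, and
$|F|\ge(1-2/K-2\psi)n$.
\end{IEEEproof}

\subsubsection{The planting is invisible}
Fix $\sigma,\sigma'$, and let $\rho_p$ be the average of $\sigma_v\sigma'_v$
over position $p$. Call the window $z$ \emph{locked} if
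$|\bar\rho_z|>1-K^{-1/2}$. Let $Z$ be the set of locked windows, and $U$ the set
of positions which they cover. Note that $|Z|\le|U|$. Put $\theta=\epsilon/20$.
Expectations of $\Lambda_\sigma$ refer to the original ensemble.

\begin{lemma}\label{lem:pair}
If $\kappa\ge C_\epsilon$ and $K\ge K_\epsilon$, then
$\E[\Lambda_\sigma\Lambda_{\sigma'}]\le e^X$, where
\[
X=N\Bigl(\ha|Z|+\theta|U|+\theta\sum_p|\rho_p|^3\Bigr).
\]
\end{lemma}

\begin{IEEEproof}
Let $D,D'$ be the factors of one clause for $\sigma,\sigma'$. We bound
conditional expectations given the earlier clauses, uniformly in the weights.

Suppose first that the window $z$ of the clause is not locked. Averaging over
the signs gives, in terms of Fourier coefficients,
\[
\E_s[DD']=1+\sum_{j,k}b_jb'_k\sum_{|A|\ge5}\hat h_j(A)\hat h_k(A)
\prod_{i\in A}\sigma_{v_i}\sigma'_{v_i}.
\]
The coefficient $b_jb'_k$ involves at most two of the variables. Averaging over
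the others produces at least $|A|-2$ factors $\bar\rho_z$. Also
$|\hat h_j(A)|\le\E|h_j|\le K^C2^{-K}$. Therefore
\begin{align*}
\E[DD']-1&\le K^C4^{-K}\sum_{i\ge5}\binom Ki|\bar\rho_z|^{i-2}\\
&\le K^C4^{-K}|\bar\rho_z|^3(1+|\bar\rho_z|)^K\\
&\le K^Ce^{-\sqrt K/2}\,2^{-K}|\bar\rho_z|^3 .
\end{align*}
We have $m\le2^KN$ and $\sum_z|\bar\rho_z|^3\le\sum_p|\rho_p|^3$. So for large
$K$ the product of these bounds on $\E[DD']$, over all clauses of unlocked
windows, is at most $\exp(\theta N\sum_p|\rho_p|^3)$.

Now suppose that the window is locked. If the clause supports some $v$ under
$\sigma'$, let $\mu=\lambda'(v)$, and otherwise let $\mu=1$. With
$G=\sum_jb'_jg_j$ we have $D'\le\mu(1-G)$ and $1-G>0$. Since $\E_sg_j=2^{-K}$,
we have $\E_sG\ge-2^{-K}$. Both $|G|$ and $\E_s|D-1|$ are at most $K^C2^{-K}$.
Hence
\[
\E[D(1-G)]\le1+2^{-K}+K^C4^{-K}.
\]
The product of these bounds over all clauses of locked windows is at most
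$\exp(N(\ha+\theta/2)|Z|)$.

The product of the factors $\mu$ is bounded deterministically. Only variables
at positions in $U$ contribute, and a selected variable contributes at most ten
times per stage. Also $\ln\lambda_{p,t}\le7t(\kappa\omega_p)^{-1/2}$. So
\begin{align*}
\sum\ln\mu&\le70N\sum_{t\ge1}t(1-a)^{t-1}\sum_{p\in U}(\kappa\omega_p)^{-1/2}\\
&\le350\,a^{-2}\kappa^{-1/2}N|U| .
\end{align*}
Here we used $\sum_{p\in U}\omega_p^{-1/2}\le|U|+4w$, and $|U|\ge w$ when $U$
is nonempty. For $\kappa\ge C_\epsilon$ the bound is at most $\theta N|U|/2$.
Take this factor out of the expectation, and integrate the clauses from the
last to the first.
\end{IEEEproof}

\begin{lemma}\label{lem:quiet}
Under the assumptions of Theorem~\ref{thm:sat}(ii),
$W=2^{-n}\sum_\sigma\Lambda_\sigma$ tends to $1$ in $L^2$.
\end{lemma}

\begin{IEEEproof}
We have $\E W=1$ and $\E W^2\le\E e^X$, where $\sigma,\sigma'$ are now
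independent and uniform. The $\rho_p$ are of order $N^{-1/2}$, so $X\to0$ in
probability. It remains to show that $e^X$ is uniformly integrable.

Let $J(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)$ and
$Y=N\sum_pJ(\rho_p)$. The $\rho_p$ are independent, and Chernoff's bound gives
$\PP(NJ(\rho_p)\ge y)\le2e^{-y}$. Hence $\E e^{\xi Y}$ is bounded in $N$ for
each $\xi<1$.

A minimal cover of $U$ by locked windows covers each position at most twice. So
the average of $|\rho_p|$ over $U$ is at least $1-2K^{-1/2}$. By convexity,
$Y\ge N|U|(\ln2-\theta)$ for large $K$. Moreover $|\rho|^3\le2J(\rho)$.
Therefore
\[
X\le\Bigl(\frac{\ln2-\epsilon+\theta}{\ln2-\theta}+2\theta\Bigr)Y .
\]
The coefficient is less than $1$, which gives uniform integrability.
\end{IEEEproof}

\subsubsection{Counting the clusters}
Call $\sigma$ \emph{good} if it is a solution, has a core $F$ as in
Lemma~\ref{lem:core}, and satisfies
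$\Lambda_\sigma\le e^{\ha NL+\epsilon n/4}$. By Lemma~\ref{lem:pair} with
$\sigma'=\sigma$, the mean of $\Lambda_\sigma$ under $\PP_\sigma$ is at most
$e^{\ha NL+\epsilon n/10}$. Markov's inequality and Lemma~\ref{lem:core} show
that $\PP_\sigma(\sigma\text{ is good})\to1$. This probability does not depend
on $\sigma$. So the expected contribution to $W$ of the assignments that are
not good tends to zero. By Lemma~\ref{lem:quiet}, the good ones contribute at
least $1/2$ w.h.p. Their number is then at least
\begin{equation}\label{eq:good}
2^{n-1}e^{-\ha NL-\epsilon n/4}.
\end{equation}

Next we check (B). The expected number of sets of $k$ variables which occupy
two or more slots in each of $2k$ clauses is at most
\[
\binom nk\binom{mL}{2k}\Bigl(\frac{Kk}{wN}\Bigr)^{4k}\le(C'k/N)^k,
\]
where $C'=C'(K,\alpha,w,L)$. For $\delta=1/(2C')$, w.h.p.\ there is no such set
with $1\le k\le\delta N$. Now flip $k\le\delta N$ variables in the core $F$ of a
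good $\sigma$. They have $3k$ distinct supporting clauses inside $F$. In at
least $k$ of these only the true literal has changed, so these clauses are
violated whatever the values outside $F$. This is (B).

By (B), every solution in the $\delta$-cluster of a good $\sigma$ agrees with
$\sigma$ on $F$. The cluster thus has at most $2^{3n/K}$ elements. Dividing
(\ref{eq:good}) by this number gives (\ref{eq:count}) for large $K$, and
Theorem~\ref{thm:sat} is proved. The same division shows that (\ref{eq:count})
is also a lower bound on the number of distinct maximal cores with their
values.

\section{Connectivity in Coupled $Q$-Coloring}

Put $c_+=c(1+g(0))/2$. This bounds the expected number of neighbors of a vertex
at its own position or to its right. We show that the neighbors on the left can
be pushed out of the way, so that only $c_+$ matters. Recoloring along an
ordering is used in \cite{DFFV}, cascades on trees in \cite{Sem}, and the idea
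of emptying colors in order to reach a fixed target in \cite{AF}.

\subsection{Melting from the Boundary}

A graph is \emph{$\Delta$-degenerate} if each of its subgraphs has a vertex of
degree at most $\Delta$. Such a graph is $(\Delta+1)$-colorable.

\begin{lemma}\label{lem:melt}
Let $M$ be a set of $q$ colors, where $q$ exceeds an absolute constant, and let
$\ell=\ln q$. Assume $c_+\le q(\ell-8\ln\ell)$. Then w.h.p.\ the following
holds for every proper coloring, with any number of colors. There is a sequence
of $O(N)$ moves, each to a color of $M$, after which the vertices with colors
outside $M$ induce a $\lfloor4q/\ell^3\rfloor$-degenerate graph.
\end{lemma}

The proof has three steps. Note that $c\le2q\ell$.

\subsubsection{Cascades}
Given a proper coloring $\sigma$, we define mobile vertices by induction from
left to right. A vertex $v$ is \emph{mobile} if there is a color
$b(v)\in M\setminus\{\sigma_v\}$ such that every neighbor of $v$ with color
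$b(v)$ lies strictly to its left and is mobile. These neighbors, if any, are
the \emph{children} of $v$.

Let $v$ be mobile, and suppose that its ball of radius $L$ induces a tree.
Positions decrease from parent to child, so $v$ and its descendants form an
induced subtree of this ball. Give each vertex $u$ of the subtree the color
$b(u)$, treating children before parents. Each step is a move. Indeed, the
children of $u$ have already left the color $b(u)$. All other neighbors of $u$,
including its parent, still have their original colors, which differ from
$b(u)$. This cascade brings $v$ into $M$ and takes no vertex out of $M$.

Repeat this, recomputing mobility each time, as long as some vertex with a color
outside $M$ is mobile and has a tree as its ball. Each vertex starts at most one
cascade. Standard moment bounds for short paths and cycles show that w.h.p.\ the
sizes of the balls sum to $O(N)$, and that only $o(N)$ balls contain a cycle. So
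we make $O(N)$ moves. At the end, all but $o(N)$ of the vertices with colors
outside $M$ are immobile.

\subsubsection{Every coloring has few immobile vertices}
Cut the chain into blocks of $w$ positions. Put $\psi=\ell^{-5}$ and
$k=\lceil\psi wN\rceil$. We claim that w.h.p.\ every proper coloring has fewer
than $k$ immobile vertices in each block.

If not, take the leftmost block where this fails. Let $B'$ be its first $k$
immobile vertices, in order of position. Let $B''$ be the set of immobile
vertices in the preceding block, so $|B''|<k$. For $v\in B'$, let $A_v$ consist
of $B'\cup B''$ and of all vertices at the position of $v$ or to its right.
Since $v$ is immobile, the following event $E_v$ occurs: every color of
$M\setminus\{\sigma_v\}$ appears on a neighbor of $v$ in $A_v$.

Fix the block, the sets $B',B''$, and the coloring of the block and its two
neighbors, with all colors outside $M$ merged into one. There are at most
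$L\,2^{2wN}(q+1)^{3wN}$ choices. The expected number of neighbors of $v$ in
$A_v$ is at most
\[
d=c_++\frac{2kc}{wN}\le q(\ell-8\ln\ell)+5q\ell^{-4}.
\]
Take $q-1$ colors from $M\setminus\{\sigma_v\}$. They are absent from these
neighbors independently. If color $b$ is expected $d_b$ times, it is absent with
probability at least $e^{-(1+o(1))d_b}$. Since $\sum_bd_b\le d$, convexity shows
that these probabilities sum to at least
\[
(q-1)\,e^{-(1+o(1))d/(q-1)}\ge\ell^8/2 .
\]
Hence $\PP(E_v)\le e^{-\ell^8/2}$. Each potential edge influences at most two of
the events $E_v$. Finner's generalization of H\"older's inequality
\cite{Finner} then gives
\[
\PP\Bigl(\bigcap_{v\in B'}E_v\Bigr)\le\prod_{v\in B'}\PP(E_v)^{1/2}
\le e^{-wN\ell^3/4}.
\]
A union bound over the choices proves the claim.

\subsubsection{What remains is sparse}
Let $D_0=q/\ell^3$. Consider sets of $j\le4\psi wN$ vertices within two adjacent
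blocks. Edge probabilities are at most $c/(wN)$. So the expected number of such
sets spanning at least $D_0j$ edges is at most
\[
L\Bigl(\frac{2ewN}{j}\,x^{D_0}\Bigr)^j,\qquad
x=\frac{ecj}{2D_0wN}\le\frac{4e}{\ell}.
\]
The bracket is at most $2e^2\ell^4x^{D_0-1}$. This is at most $1/2$, and for
fixed $j$ it tends to zero. Hence w.h.p.\ no such set exists.

After the cascades, at most $2\psi wN$ vertices per block have colors outside
$M$. Let $S$ be any set of these vertices. Every edge lies within two adjacent
blocks, and every vertex belongs to at most two such pairs. So $S$ spans at most
$2D_0|S|$ edges, and has a vertex of degree at most $4D_0$. This proves
Lemma~\ref{lem:melt}.

\subsection{Reaching a Fixed Coloring}

We now prove Theorem~\ref{thm:col}. We use a result of Bousquet and Perarnau
\cite{BP}: with at least $2\Delta+2$ colors, any two proper colorings of a
$\Delta$-degenerate graph on $n'$ vertices are joined by at most
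$(\Delta+1)n'$ moves.

Let $R=\lfloor\ln Q\rfloor$ and $r=\lfloor Q/(R+2)\rfloor$. Divide the colors
into palettes $P_1,\dots,P_{R+1}$ of size $r$, and a palette $P_0$ of size at
least $r$. Divide the vertices in advance into parts $V_1,\dots,V_R$, splitting
every position in the same way and as evenly as possible.

A union of $j$ parts induces a chain from our ensemble, with $c$ replaced by
$(j/R+o(1))c$. By (\ref{eq:col}), its parameter $c_+$ is at most
\[
jr\,(\ln Q-10\ln\ln Q+O(1)).
\]
For $r/2\le q\le Q$ we have $\ln q-8\ln\ln q\ge\ln Q-9\ln\ln Q-O(1)$. So for
large $Q$, Lemma~\ref{lem:melt} applies to a union of $j$ parts with $q=jr$. It
also applies to a single part with $q=\lfloor r(1-1/\ln Q)\rfloor$. We use it
$2R$ times, so w.h.p.\ all its conclusions hold together.

First apply it to each $V_i$ with the second value of $q$, starting from a
coloring in which all vertices have different colors. The degenerate remainder
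needs at most $4q/\ln^3q+1\le r-q$ further colors. Thus $V_i$ has a proper
coloring from $P_i$. Together these form a proper $Q$-coloring $\tau$ of the
chain.

Now take any proper $Q$-coloring. We transform it into $\tau$ in $R$ rounds.
Before round $i$, the parts $V_1,\dots,V_{i-1}$ are colored as in $\tau$, and no
other vertex uses $P_1,\dots,P_{i-1}$. Round $i$ has three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:melt} to $V_i\cup\dots\cup V_R$ with
$M=P_{i+1}\cup\dots\cup P_{R+1}$. The earlier parts do not use $M$, so these
are moves in the whole graph. The vertices with colors in $P_0\cup P_i$ now
induce a $\Delta$-degenerate graph with $\Delta+1\le r$.
\item By \cite{BP}, recolor this graph within $P_0\cup P_i$ until it uses only
$P_0$. No other vertex has these colors, so again these are moves in the whole
graph.
\item The palette $P_i$ is now unused. Give the vertices of $V_i$ their colors
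in $\tau$, one at a time.
\end{enumerate}
Each round takes $O(N)$ moves, and moves are reversible. This proves
Theorem~\ref{thm:col}.

\section{Discussion}

In a Curie-Weiss chain there is one metastable phase, and the kink which
separates it from the stable phase is driven through the system. A glassy model
has exponentially many states. A typical one may melt from the boundary, while
an exceptional one has a surface that holds itself in place. Heuristically, such
states exist when the entropy of a window can pay for this surface.

The two proofs show how different the price can be. In $K$-SAT, a variable at
distance $xw$ from the end has about $\kappa x$ supports. Providing the missing
ones costs of order $\ln(1/(\kappa x))$ when $\kappa x$ is small. This is
integrable, so a large constant $\kappa$ suffices. In coloring, a vertex at the
surface misses about $Qe^{-c_+/Q}$ colors, and all of them must be blocked. This
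exceeds the entropy $\ln Q$ until $c_+$ is close to $Q\ln Q$.

The surviving $K$-SAT clusters are also traps at low temperature. Start a
single-flip dynamics, reversible for the Gibbs measure at inverse temperature
$\beta$, from a solution satisfying (B). By reversibility, the probability of
being at distance $\lfloor\delta N\rfloor$ on $F$ at any given step is at most
$2^ne^{-\beta\lfloor\delta N\rfloor}$. So escape takes exponential time once
$\beta$ is large in terms of $K,\alpha,w,L$.

It is conjectured in \cite{HMU} that thresholds lying between the coupled SP
threshold and the static one saturate. Theorem~\ref{thm:sat} does not contradict
this statement. It shows that the onset of frozen clusters lies far below that
interval. It also makes no claim that a uniformly chosen solution is frozen.

Our constants are large, and small $K$ and $Q$ remain open. So do the sharp
constant in front of $2^K/K$, and whether the correction of order $Q\ln\ln Q$ in
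(\ref{eq:col}) is necessary for wide windows. Finally, Theorem~\ref{thm:col}
makes Glauber dynamics on colorings irreducible nearly up to the static
threshold, but gives no polynomial bound on its mixing time.

\end{document}
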